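# Neural Matrix Laws without Gaussianity or Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang's Master Theorem gives the infinite-width limit of any Tensor Program with Gaussian matrices and measurable, polynomially bounded nonlinearities. Its known non-Gaussian extensions require regular nonlinearities. We remove both restrictions at once. The theorem holds for all such programs, at the nearly optimal rate $n^{-1/2+\varepsilon}$, whenever the matrix entries are independent, have an absolutely continuous component, and have bounded moments of every order below four. Atoms and skewness are allowed. Among entry laws without a singular continuous part, these conditions are necessary and sufficient for convergence in probability. For almost sure convergence with independently sampled widths, the threshold four becomes six. As consequences, we prove Yang's conjectures on convergence in mean and on the Free Independence Principle for unbounded functions. The main tool transfers tail bounds from Gaussian to non-Gaussian matrices for general adaptive matrix-vector computations.

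## 1 Introduction

A Tensor Program builds vectors in $\mathbb R^n$ by two operations: multiplication by a random matrix or its transpose, and a coordinatewise nonlinearity. Forward and backward passes of wide neural networks have this form. The Master Theorem of Yang [1, Theorem 2.10] says that, as $n\to\infty$, the coordinates of these vectors behave like iid samples of explicit random variables. It needs only measurability and polynomial growth of the nonlinearities, but it needs Gaussian matrices. Other entry laws are left as an open problem in [1, Section 3.4].

### 1.1 Universality and Smoothness

Golikov and Yang [2] solved this problem for smooth nonlinearities whose derivatives are all polynomially bounded, assuming that the entries have all moments. This excludes backpropagation through a ReLU, which uses the step function.

Some restriction is unavoidable. Let $W,W'$ have iid entries $\pm n^{-1/2}$, with $n$ even, and compute
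$$g=W\mathbf 1,\qquad x=\mathbb 1\{g=0\},\qquad y=W'x .$$
For Gaussian matrices, $x=y=0$. Here $x$ has about $\sqrt n$ nonzero coordinates, so the fraction of nonzero coordinates of $y$ tends to $1$. A measurable nonlinearity can thus detect a few exceptional coordinates and amplify them.

### 1.2 Our Approach

We never perturb the nonlinearities. Instead we compare the joint *law* of all matrix-vector products with its Gaussian counterpart. This law has dimension of order $n$, and the vectors being multiplied are chosen adaptively. We show that the comparison nevertheless costs only a factor $\exp(n^{\varepsilon})$, for arbitrarily small $\varepsilon$. Stretched exponential tail bounds therefore pass from the Gaussian case to the general one.

**Summary of Contributions.**

1. We prove the Master Theorem for non-Gaussian matrices and the full class of nonlinearities in [1], with a rate and with convergence in $L^p$ (Section 2).
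2. We show that its assumptions are sharp (Section 3).
3. We extend the Free Independence Principle to such matrices and to unbounded measurable functions (Section 4).
4. We prove a Transfer Theorem for adaptive computations that need not act coordinatewise (Section 5).

## 2 Netsor⊤ and Its Universal Master Theorem

All functions in this paper are Borel. A function $\phi$ is *polynomially bounded* if $|\phi(x)|\le C(1+|x|)^C$ for some $C$.

**Definition 2.1** ([1]). A Netsor⊤ program starts from finite sets $\mathcal V$ of vectors in $\mathbb R^n$ and $\mathcal W$ of $n\times n$ matrices. It has finitely many lines, which do not depend on $n$ and are of two kinds.

- **Nonlin:** form $\phi(x^1,\dots,x^k)$ coordinatewise from earlier vectors, with $\phi$ polynomially bounded.
- **MatMul:** form $Ax$, where $x$ is an earlier vector and $A$ is $W$ or $W^\top$ for some $W\in\mathcal W$.

**Setup 2.2.** The slices $(h_\alpha)_{h\in\mathcal V}$, $\alpha\in[n]$, are iid copies of a fixed Gaussian vector $(Z^h)_{h\in\mathcal V}$. Each matrix is $W=\sigma_W\xi^W/\sqrt n$. The entries $\xi^W_{\alpha\beta}$ are independent of each other and of $\mathcal V$. Their laws may depend on $n,W,\alpha,\beta$, subject to two conditions.

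- **(S1)** They have mean $0$ and variance $1$, and $\sup \mathbb E|\xi^W_{\alpha\beta}|^q<\infty$ for every $0<q<4$.
- **(S2)** There are $\eta>0$ and fixed absolutely continuous probability measures $\mu_W$ such that, for large $n$, the law of each $\xi^W_{\alpha\beta}$ is at least $n^{\eta-1}\mu_W$ as a measure.

For iid entries with a fixed law, (S2) says exactly that this law is not singular with respect to Lebesgue measure. Uniform, truncated normal and randomly pruned Gaussian initializations all qualify. We write $\|\xi\|_\infty$ for the largest $|\xi^W_{\alpha\beta}|$.

The limit variables are those of [1, Box 1 and Remark 2.12].

- **ZNonlin:** $Z^{\phi(x^1,\dots,x^k)}=\phi(Z^{x^1},\dots,Z^{x^k})$.
- **ZMatMul:** $Z^{Ax}=\hat Z^{Ax}+\dot Z^{Ax}$.
- **ZHat:** For each symbol $A\in\{W,W^\top\}$, the $\hat Z^{Ax}$ form a centered Gaussian family with $\mathbb E\hat Z^{Ax}\hat Z^{Ay}=\sigma_W^2\mathbb EZ^xZ^y$. These families are independent of each other and of $(Z^h)_{h\in\mathcal V}$.
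- **ZDot:** Let $A^\top y^i$ be the earlier products with $A^\top$. Put $\Lambda_{ij}=\mathbb EZ^{y^i}Z^{y^j}$ and $b_i=\mathbb E\hat Z^{A^\top y^i}Z^x$. Then $\dot Z^{Ax}=\sum_i(\Lambda^+b)_iZ^{y^i}$, where $\Lambda^+$ is the pseudoinverse.

**Theorem 2.3 (Universal Master Theorem).** Fix a Netsor⊤ program under Setup 2.2, vectors $h^1,\dots,h^k$ in it, and a polynomially bounded $\psi$. Put
$$\Delta_n=\frac1n\sum_{\alpha=1}^n\psi(h^1_\alpha,\dots,h^k_\alpha)-\mathbb E\,\psi(Z^{h^1},\dots,Z^{h^k}).$$
For every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$,
$$\mathbb P\left(|\Delta_n|>n^{-1/2+\varepsilon},\ \|\xi\|_\infty\le n^{1/2+\delta}\right)\le \exp(-n^\delta).\tag{1}$$
Consequently, for every $\varepsilon>0$, $n^{1/2-\varepsilon}\Delta_n\to0$ in the following senses.

1. In probability.
2. Almost surely, under any coupling of the widths, if the moment bound in (S1) holds for all $q<6$. No extra moments are needed if each $\xi^W$ is the $n\times n$ corner of one infinite iid array.
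3. In every $L^p$, $p<\infty$, if the moment bound holds for all $q$. In this case $\mathbb E[\Delta_n\mid\mathcal B_n]\to0$ almost surely and in $L^p$, for arbitrary $\sigma$-algebras $\mathcal B_n$.

For Gaussian entries, part 2 contains [1, Theorem 2.10], and part 3 proves [1, Conjecture A.4]. No nondegeneracy of the program is assumed. The exponent $1/2$ is optimal by the central limit theorem for an initial vector.

## 3 Sharpness of the Assumptions

**Theorem 3.1.** Let all entries $\xi^W_{\alpha\beta}$ be iid with a fixed law $\nu$ of mean $0$ and variance $1$ that has no singular continuous part.

1. $\Delta_n\to0$ in probability for all programs and test functions if and only if $\nu$ is not purely atomic and has all moments of order below $4$.
2. If different widths are sampled independently, as in [1], then $\Delta_n\to0$ almost surely for all programs and test functions if and only if $\nu$ is not purely atomic and has all moments of order below $6$.

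*Proof.* Sufficiency is Theorem 2.3. For necessity take $g=W\mathbf 1$ with $\sigma_W=1$, so that $Z^g\sim\mathcal N(0,1)$.

Suppose every convolution power of $\nu$ is singular, as happens when $\nu$ is purely atomic. Then one Lebesgue null set carries the law of $g_\alpha$ for all $n$. Its indicator gives $\Delta_n=1$ almost surely.

Next fix $\delta>0$, and put $t=n^{1/2+\delta}$ and $r_n=\nu(|x|>t)$. Then $nr_n\to0$. Consider a row $(\xi_\beta)$ with sum $S$, and the events $\{|\xi_\beta|>t,\ |S-\xi_\beta|\le t/2\}$. For large $n$, each has probability at least $r_n/2$ by Chebyshev's inequality. Their pairwise intersections have probability at most $r_n^2$. Hence $\mathbb P(|g_\alpha|>n^\delta/2)\ge nr_n/4$.

The rows are independent. So with probability at least $1-\exp(-n^2r_n/4)$,
$$\frac1n\sum_\alpha|g_\alpha|^{2/\delta}\ge2^{-2/\delta}n.$$
If a moment of order below $4$ is infinite, then $n^2r_n$ is unbounded for small $\delta$, and convergence in probability fails. If a moment of order below $6$ is infinite, then $\sum_n n^2r_n=\infty$ for small $\delta$. The second Borel–Cantelli lemma then rules out almost sure convergence. ∎

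**Remark 3.2.** One cannot take $\eta=0$ in (S2). Let each entry be Gaussian with probability $1/n$ and a random sign otherwise. Then a fraction tending to $1/e$ of the coordinates of $W\mathbf 1$ lies in the null set $\bigcup_j j^{-1/2}\mathbb Z$.

## 4 The Free Independence Principle

Let $\mathcal D$ be the algebra of matrices $\operatorname{Diag}(\psi(h^1,\dots,h^k))$, where the $h^i$ are vectors of a program and $\psi$ is polynomially bounded. Yang proved the following for Gaussian matrices and bounded $\psi$ [1, Theorem 4.2], and conjectured that boundedness can be dropped.

**Corollary 4.1.** Assume Setup 2.2, with the moment bound for all $q$. Then $\mathcal D$ and the families $\{W,W^\top\}$, $W\in\mathcal W$, are almost surely asymptotically free.

*Proof.* Let $\Xi$ be a word in these matrices. Add an independent standard Gaussian initial vector $v$, and extend the program to compute $\Xi v$. By Theorem 2.3(3), almost surely,
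$$n^{-1}\operatorname{tr}\Xi=\mathbb E_v[n^{-1}v^\top\Xi v]\longrightarrow\tau(\Xi):=\mathbb EZ^vZ^{\Xi v}.$$
The limit does not depend on the entry laws. Freeness is a family of polynomial identities among the numbers $\tau(\Xi)$, so we may take Gaussian entries. For bounded $\psi$ the identities hold by [1, Theorem 4.2].

In general, clip each $\psi$ to $[-R,R]$, obtaining a word $\Xi_R$. The operator norms of the Gaussian matrices stay bounded almost surely. The normalized Schatten $p$-norm of each clipping error converges to its $L^p$ norm under the limit law, which tends to $0$ as $R\to\infty$. Hölder's inequality gives $\tau(\Xi_R)\to\tau(\Xi)$, so the identities persist. ∎

In particular, any network Jacobian that is a polynomial in these matrices has the same limiting squared-singular-value moments as under Gaussian initialization. This includes ReLU networks with tied or transposed weights.

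## 5 Proof Sketch of the Master Theorem

From now on $\sigma_W=1$, since constant factors can be moved into nonlinearities. We write $\mathbb P$ for the law in Setup 2.2, and $\mathbb Q$ for the law with standard Gaussian entries.

**Definition 5.1.** A *query scheme* starts from a standard Gaussian array $u^0\in\mathbb R^{n\times m_0}$ independent of the matrices. It has fixed symbols $A_1,\dots,A_m$, each some $W$ or $W^\top$. Its *transcripts* are
$$T_k=(u^0,A_1x^1,\dots,A_kx^k).$$
Each *query* $x^k$ is a Borel function of $T_{k-1}$ with $\|x^k\|_\infty\le(2+\|T_{k-1}\|_\infty)^L$, for a fixed $L$. Step $k$ is *regular* if the Gram matrix of the vectors $x^j/\sqrt n$ with $j\le k$ and $A_j=A_k$ has all eigenvalues at least $1/2$.

**Theorem 5.2 (Transfer Theorem).** Assume Setup 2.2, and fix a query scheme and $a>0$. There is $\delta>0$ such that the following holds for large $n$. If a Borel set $B$ contains all transcripts with an irregular step, and $\mathbb Q(T_m\in B)\le\exp(-n^a)$, then
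$$\mathbb P\left(T_m\in B,\ \|\xi\|_\infty\le n^{1/2+\delta}\right)\le\exp(-n^\delta).$$

Appendix B proves this in four steps.

1. **Freezing.** A transcript reveals the projection $\lambda$ of the entries onto a subspace of dimension $O(n)$. The density at a given transcript can be computed as though this subspace were fixed in advance.
2. **A density bound.** We tilt the entries by $\lambda$, and bound the tilted density by Fourier inversion and the Brascamp–Lieb inequality. A sparse set of *marked* entries, drawn from the continuous component, makes the Fourier integral converge.
3. **Skewness.** Third moments leave a cubic term in the logarithm of this bound. It can be as large as $\sqrt n$. Under $\mathbb Q$, however, it has martingale increments and a small exponential moment.
4. **Induction.** The bound after $k$ steps shows that the transcript reveals little about any one row or column. This keeps the next product bounded, and keeps a fresh set of marks in general position.

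Appendix C rewrites a program as a query scheme and proves the Gaussian tail bound to be transferred.

## 6 Related Works

**Master Theorems.** The closest results are [1] and [2]. For smooth programs, [2] proves almost sure and $L^p$ convergence and deduces a Free Independence Principle. Convergence rates under regularity assumptions on the nonlinearities appear in [3, 4, 5]. A central limit theorem for smooth Gaussian programs appears in [6].

**Approximate Message Passing.** Universality is known for polynomial, Lipschitz or differentiable iterations [7, 8, 9, 10]. Dwivedi and Kim [11] need only a fourth moment, for Lipschitz $C^1$ nonlinearities. These theorems admit random signs as entries, so by Theorem 3.1 they cannot extend to all measurable functions. State evolution with discontinuous denoisers is studied in [12].

**Techniques.** Gaussian conditioning comes from [13, 14], and Appendix C follows its use in [1]. Orthogonalizing the iterates is also standard; see [15]. Fourier inversion combined with the Brascamp–Lieb inequality is Ball's method for sections of the cube [16]. In [17, 18] this inequality gives bounds of the form $C^d$ for $d$-dimensional marginals of product measures with bounded densities. We need the Gaussian constant, singular components and adaptive subspaces. Exponential tilting goes back to Cramér, and the use of a continuous component to Prokhorov's local limit theorem [19].

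## 7 Conclusion

The Master Theorem needs neither Gaussian entries nor regular nonlinearities. A small continuous component and moments below four suffice. For iid entries, the only laws left undecided are singular laws that have a nonsingular convolution power. We have treated the language Netsor⊤ with square matrices. Programs with scalar feedback, and smooth programs with purely atomic entries, are covered by [2] and not by Theorem 2.3.

## A Mathematical Tools

We write $|\cdot|$ for the Euclidean or Frobenius norm.

**Fact A.1 (Geometric Brascamp–Lieb inequality [16]).** Let $v_i$ be unit vectors in a Euclidean space $E$, and let $c_i>0$ satisfy $\sum_ic_iv_iv_i^\top=\mathrm{Id}$. For integrable $g_i\ge0$,
$$\int_E\prod_ig_i(\langle s,v_i\rangle)^{c_i}\,ds\le\prod_i\Big(\int_{\mathbb R} g_i\Big)^{c_i}.$$

We use this for subspaces $E\subseteq\mathbb R^N$. Let $o_i$ be the projection of the $i$th basis vector onto $E$. Take $c_i=|o_i|^2$ and $v_i=o_i/|o_i|$, omitting indices with $c_i=0$. Then $s_i=\sqrt{c_i}\langle s,v_i\rangle$ for $s\in E$, and $\sum_i c_i=\dim E$.

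**Fact A.2 (Matrix Chernoff and Bernstein inequalities [20]).**

(a) Let $S$ be a sum of independent positive semidefinite $r\times r$ matrices of norm at most $b$, with $\mathbb ES=p\,\mathrm{Id}$. Then $\mathbb P(\lambda_{\min}(S)\le p/2)\le re^{-p/(8b)}$.

(b) If the $n\times n$ matrix $M$ has iid Bernoulli($p$) entries, then
$$\mathbb P(\|M-\mathbb EM\|_{\rm op}\ge t)\le2n\exp\big(-t^2/(2np+2t/3)\big).$$

**Lemma A.3.** Let $z\sim\mathcal N(0,\Pi)$, where $\Pi$ is an orthogonal projection of $\mathbb R^n$ with diagonal entries $\pi_\alpha\ge1/2$. If $|h_\alpha|\le b$ for all $\alpha$, then
$$\mathbb E\exp\sum_\alpha\big(h_\alpha(z_\alpha)-\mathbb Eh_\alpha(z_\alpha)\big)\le e^{nb^2}.$$
The sum therefore exceeds $t$ in absolute value with probability at most $2e^{-t^2/(4nb^2)}$.

*Proof.* Let $\tilde h_\alpha=h_\alpha-\mathbb Eh_\alpha(z_\alpha)$. Apply Fact A.1 on the range of $\Pi$, with
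$$g_\alpha(r)=(2\pi)^{-1/2}\exp\big(-r^2/2+\tilde h_\alpha(\sqrt{\pi_\alpha}r)/\pi_\alpha\big).$$
The expectation is at most $\prod_\alpha(\mathbb Ee^{\tilde h_\alpha(z_\alpha)/\pi_\alpha})^{\pi_\alpha}$. By Hoeffding's lemma, each factor is at most $e^{b^2/(2\pi_\alpha)}\le e^{b^2}$. Rescaling the $h_\alpha$ and applying Markov's inequality gives the tail bound. ∎

## B Proof of the Transfer Theorem

**Notation.** Index all matrix entries by $i\in I$, with $N=|I|=|\mathcal W|n^2$. A *line* is a row or column of one matrix. Let $\nu_i$ be the law of $\xi_i$, and put $\kappa_i=\mathbb E\xi_i^3=O(1)$. Write $\mu_i=\mu_W$ when $i$ is an entry of $W$. After decreasing $\eta$, we may assume that each $\mu_W$ has a bounded, compactly supported density. Put $\theta=n^{\eta-1}$.

**Scales.** We use
$$K_0=n^\gamma,\qquad K_{k+1}=K_k^R.$$
The letter $C$ denotes exponents that depend only on $m$ and $L$, and may change from line to line. We first choose $R$ large compared with all these exponents. We then choose $\gamma>0$ so small that $K_{m+1}\le n^{\min(a,\eta,1)/10}$. Finally, $n$ is large. Thus, for any scale $K$, constant factors and powers of $\log n$ are absorbed into $K^C$. The letter $c$, without an index, denotes positive constants independent of $n$.

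### B.1 Geometry of a Transcript

Suppose the first $k$ steps are regular. For each $W$, let $X$ and $Y$ have orthonormal columns spanning the queries made so far to $W$ and to $W^\top$, respectively. Denote their rows by $X_\beta$ and $Y_\alpha$. Let $E_k\subseteq\mathbb R^I$ be the direct sum over $W$ of the spaces $\{\Phi X^\top+Y\Psi^\top\}$, with $\Phi,\Psi$ arbitrary.

The transcript $T_k$ determines the projection $\lambda$ of $\xi$ onto $E_k$. On the block of $W$, this projection and the weights of Fact A.1 are
$$\lambda=\xi XX^\top+YY^\top\xi-YY^\top\xi XX^\top,\qquad c_{\alpha\beta}=|X_\beta|^2+|Y_\alpha|^2-|X_\beta|^2|Y_\alpha|^2.$$
We may take $X$ to be the matrix of queries multiplied by $n^{-1/2}G^{-1/2}$, where $G\succeq\mathrm{Id}/2$ is their normalized Gram matrix. Then $\xi X$ is the matrix of the corresponding products multiplied by $G^{-1/2}$. The same holds for $Y$. Hence, for a fixed exponent $C_0$,
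$$|X_\beta|,|Y_\alpha|\le K^Cn^{-1/2},\quad c_i\le K^C/n\qquad\text{if }\|T_{k-1}\|_\infty\le K,\tag{2}$$
$$|\lambda_i|\le K^{C_0}n^{-1/2}\qquad\text{if }\|T_k\|_\infty\le K.\tag{3}$$

Consider step $j\le k$, say with $A_j=W$. Let $e$ be the normalized component of $x^j$ orthogonal to the earlier queries to $W$. There is an orthogonal decomposition
$$E_j=E_{j-1}\oplus\{ze^\top:Y^\top z=0\},\tag{4}$$
with $Y$ taken at step $j$. The new summand has the deterministic dimension $d_j=n-\#\{l<j:A_l=A_j^\top\}$. Choose an orthonormal basis of it as a Borel function of the past. Let $t_j\in\mathbb R^{d_j}$ list the inner products of $\xi$ with this basis. From the first irregular step on, use any Borel choice of $d_j$ further orthonormal vectors instead.

Write $\omega_k=(u^0,t)$, where $t=(t_1,\dots,t_k)\in\mathbb R^d$ and $d\le mn$. Then
$$t=O\xi,\qquad\lambda=O^\top t,$$
where $O=O(\omega_k)$ has orthonormal rows, and its $j$th block of rows depends only on $\omega_{j-1}$. Under $\mathbb Q$, the vector $\omega_k$ is standard Gaussian by rotation invariance. When the first $k$ steps are regular, $T_k$ is a function of $\omega_k$. Define
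$$\mathcal G_k=\{\omega_k:\text{the first $k$ steps are regular and }\|T_k\|_\infty\le K_k\}.$$

### B.2 Marks and the Main Estimate

Put $J=\lceil\log^2n\rceil$ and $p_k=K_k/n$, so that $mJp_m\le\theta/2$. By (S2), we can enlarge the probability space as follows. Independently over $i$, entry $i$ receives at most one *mark* $(k,j)\in[m]\times[J]$. The mark $(k,j)$ has probability $p_k$. Given any mark, $\xi_i$ has law $\mu_i$.

Let $M_{k,j}$ be the set of entries marked $(k,j)$. Put $M_k=\bigcup_jM_{k,j}$ and $M_0=\emptyset$. We say that $M_k$ *controls* $E_k$ if
$$\sum_{i\in M_{k,j}}s_i^2\ge\frac{p_k}4|s|^2\qquad\text{for all }s\in E_k,\ j\in[J].\tag{5}$$
For $k=0$ there is no condition.

Set $\tau_k=\sqrt n/K_k^{C_0}$ and $H_k=\{i:|\xi_i|>\tau_k\}$. Marked entries are bounded, so none lies in $H_k$. Let $\Omega_*$ be the event that $\|\xi\|_\infty\le\sqrt nK_0$ and that, for all $k$ and $j$:

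- $|H_k|\le K_k^{4C_0+2}$;
- every line has at most $2K_k$ entries in $M_{k,j}$;
- on each matrix, the indicator of $M_{k,j}$ is within $K_k^{2/3}$ of $p_k\mathbf 1\mathbf 1^\top$ in operator norm.

Condition (S1) with $q=4-\gamma$ gives $\mathbb E|H_k|\le K_k^{4C_0+1}$. Chernoff's inequality and Fact A.2(b) therefore give
$$\mathbb P\big(\Omega_*^c,\ \|\xi\|_\infty\le\sqrt nK_0\big)\le\exp(-K_0^{1/4}).\tag{6}$$
Define
$$\Omega_k=\Omega_*\cap\{\omega_k\in\mathcal G_k\}\cap\{M_k\text{ controls }E_k\}.$$

**Proposition B.1.** Fix $0\le k\le m$ and a line $D$. Let $F(\omega)$, $\omega\in\mathcal G_k$, be a jointly measurable family of events. Suppose each is determined by the marks on $D$ and the entries in $D\setminus M_k$. Suppose also that $\mathbb P(F(\omega))\le\rho\le1$ for each fixed $\omega$. Then for every Borel set $B$,
$$\mathbb P\big(\Omega_k,\ \omega_k\in B,\ F(\omega_k)\big)\le\exp(K_k^C)\sqrt{\rho\,\mathbb Q(\omega_k\in B)}.$$

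For $k=0$ this follows from independence. In Sections B.3–B.5 we fix $k\ge1$ and drop it from $K,p,\tau,H,M,E$.

### B.3 A Frozen Transcript

Fix $\omega\in\mathcal G_k$. In this subsection $O,t,\lambda,c_i$ are deterministic, and $\xi$ is not constrained by them. Put
$$\bar\xi_i=\xi_i\mathbb 1\{|\xi_i|\le\tau\},\qquad\chi_i=e^{\lambda_i\bar\xi_i}.$$
By (3), $|\lambda_i\bar\xi_i|\le1$. Let $\tilde{\mathbb P}$ have density $\prod_i\chi_i/\mathbb E\chi_i$ with respect to $\mathbb P$.

Let $\mathcal F$ be generated by the sets $M_{k,j}$ and $H$, the marks on $D$, and the entries in $(H\cup D)\setminus M$. Let $\mathcal A(\omega)\in\mathcal F$ be the event that $F(\omega)$ and (5) hold, and that
$$|H|\le K^{4C_0+2},\qquad\max_{i\in H}|\xi_i|\le\sqrt nK,\qquad|M|\le2|\mathcal W|JKn.$$

**Lemma B.2.**

(a) $\prod_i\mathbb E\chi_i\le\exp\big(\frac12|t|^2+\frac16\sum_i\kappa_i\lambda_i^3+K^C\big)$.

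(b) $\tilde{\mathbb P}(F(\omega))\le\exp(K^C)\sqrt\rho$.

(c) On $\mathcal A(\omega)$, the conditional law of $O\xi$ under $\tilde{\mathbb P}$ given $\mathcal F$ has a density bounded by
$$S(\omega)=(2\pi)^{-d/2}\exp\Big(-\frac12\sum_i\kappa_ic_i\lambda_i+K^C\Big).$$

*Proof.* Condition (S1) with $q=4-\gamma$ gives
$$\mathbb E|\xi_i|^r\mathbb 1\{|\xi_i|>\tau\}\le K^Cn^{(r-4)/2}\quad(r=0,1,2,3),\qquad\mathbb E\bar\xi_i^4\le K.\tag{7}$$
By (3), (7) and Taylor's formula,
$$\mathbb E\chi_i=1+\lambda_i^2/2+\kappa_i\lambda_i^3/6+O(K^Cn^{-2}).$$
Since $|\lambda|=|t|$, this proves (a).

For (b), only the coordinates in $D$ matter. Cauchy–Schwarz gives
$$\tilde{\mathbb P}(F(\omega))^2\le\rho\prod_{i\in D}\frac{\mathbb E\chi_i^2}{(\mathbb E\chi_i)^2}=\rho\prod_{i\in D}\big(1+O(\lambda_i^2)\big)\le\rho\exp(K^C).$$

For (c), put $I_0=I\setminus(M\cup H\cup D)$. Given $\mathcal F$, the entries in $M\cup I_0$ are independent and the others are fixed. Up to normalization, the laws of the former are
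$$e^{\lambda_ix}\mu_i(dx)\quad(i\in M),\qquad e^{\lambda_ix}\mathbb 1\{|x|\le\tau\}(\nu_i-Jp\mu_i)(dx)\quad(i\in I_0).$$
Let $\varphi_i$ be their characteristic functions. By Fourier inversion, it suffices to show
$$(2\pi)^{-d}\int_E\prod_{i\in M}|\varphi_i(s_i)|\prod_{i\in I_0}|\varphi_i(s_i)|\,ds\le S(\omega).\tag{8}$$

*Step 1: the marked entries localize the integral.* Let $i\in M$. Its conditional law has a uniformly bounded density with uniformly bounded support. Plancherel's theorem gives
$$\sum_{l\in\mathbb Z}\sup_{[l,l+1]}|\varphi_i|^2\le\int\big(|\varphi_i|^2+2|\varphi_i\varphi_i'|\big)=O(1).$$
This law also dominates $c\mu_i$, so $\sup_{|s|\ge1}|\varphi_i(s)|\le e^{-c}$. Hence
$$|\varphi_i|^J\le\mathbb 1_{[-1,1]}+\sum_lw_{il}\mathbb 1_{[l,l+1]},\qquad w_{il}\ge0,\quad\sum_lw_{il}=O(e^{-c(J-2)})\le1/d.\tag{9}$$

By (5), the vectors $o_i$, $i\in M_{k,j}$, span $E$. Choose $B_j\subseteq M_{k,j}$ indexing a basis of maximal volume. By Cramer's rule, each $o_i$ with $i\in M_{k,j}$ has coefficients in $[-1,1]$ in this basis. So if $s\in E$ and $|s_i|\le2$ on $B_j$, then $|s_i|\le2d$ on $M_{k,j}$. By (5), this forces $|s|^2\le16Nd^2/p\le n^6$.

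The sets $B_j$ are disjoint, so the AM–GM inequality gives
$$\prod_{i\in M}|\varphi_i(s_i)|\le\frac1J\sum_{j=1}^J\prod_{i\in B_j}|\varphi_i(s_i)|^J.$$
Insert (9) and expand. The result is a nonnegative combination of indicators of subsets of $E$ of diameter at most $n^3$. Its total weight is at most $(1+1/d)^d\le3$. The integral in (8) is therefore at most
$$5\sup_{s_*\in E}\int_Ee^{-|s-s_*|^2/(2n^6)}\prod_{i\in I_0}|\varphi_i(s_i)|\,ds.\tag{10}$$

*Step 2: one-dimensional integrals.* Let $i\in I_0$. By (7) and $Jp\le K^C/n$, its unnormalized law has moments of orders $0,1,2$ equal to
$$1+O(K^C/n),\qquad O(K^Cn^{-1/2}),\qquad1+\kappa_i\lambda_i+O(K^C/n).$$
Its variance $V_i$ thus satisfies
$$\log V_i=\kappa_i\lambda_i+O(K^C/n).\tag{11}$$
Its third absolute moment is $O(1)$, and its fourth moment is $O(K)$. Write $|\varphi_i(s)|^2=\mathbb E\cos(s(y-y'))$ for two independent samples $y,y'$ of this law. Taylor's formula gives
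$$|\varphi_i(s)|^2\le1-V_is^2+O\big(\min(|s|^3,Ks^4)\big).$$
The law also dominates $c\theta\mu_i$. So $|\varphi_i|\le1-c\theta$ outside a fixed small neighborhood of $0$. Together these give, for all $s$,
$$|\varphi_i(s)|\le\exp(-V_is^2/2+K^Cs^4),\qquad|\varphi_i(s)|\le\exp\big(-c\min(s^2,\theta)\big).$$

Let $r_i=\langle s_*,v_i\rangle$, and define
$$g_i(r)=|\varphi_i(\sqrt{c_i}\,r)|^{1/c_i}e^{-(r-r_i)^2/(2n^6)}.$$
For $|r|\le\log n$, the first bound and (2) give $g_i(r)\le\exp(-V_ir^2/2+K^C/n)$. We also have $\theta/c_i\ge n^\eta/K^C\ge\log^2n$. By the second bound, the range $|r|>\log n$ therefore contributes $O(n^3e^{-c\log^2n})$ to $\int g_i$. Thus
$$\int g_i\le\sqrt{2\pi/V_i}\,\exp(K^C/n).\tag{12}$$

*Step 3: Brascamp–Lieb.* For $i\notin I_0$ put $g_i(r)=e^{-(r-r_i)^2/(2n^6)}$, which has integral $\sqrt{2\pi}\,n^3$. On $\mathcal A(\omega)$,
$$\sum_{i\notin I_0}c_i\le(|M|+|H|+n)K^C/n\le K^C.$$
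The integrand in (10) equals $\prod_ig_i(\langle s,v_i\rangle)^{c_i}$. By Fact A.1, (11), (12) and $\sum_ic_i=d\le mn$, the quantity (10) is at most
$$(2\pi)^{d/2}\exp\Big(-\frac12\sum_{i\in I_0}\kappa_ic_i\lambda_i+K^C\Big).$$
Extending the sum to all of $I$ changes it by at most $K^C$. This proves (8). ∎

### B.4 The Cubic Term

Define
$$\Gamma(\omega)=\frac16\sum_i\kappa_i(\lambda_i^3-3c_i\lambda_i).$$

**Lemma B.3.** $\mathbb E_{\mathbb Q}\big[\mathbb 1_{\mathcal G_k}e^{2\Gamma}\big]\le\exp(K^C)$.

*Proof.* Let $\Gamma_j$ be the same expression for $E_j$, so that $\Gamma_0=0$. Let $G_j$ be the event that the first $j$ steps are regular and $\|T_j\|_\infty\le K$. Condition on a past in $G_{j-1}$ for which step $j$ is regular. By symmetry, suppose $A_j=W$.

Let $\lambda_{\alpha\beta},c_{\alpha\beta}$ refer to $E_{j-1}$. By (4), step $j$ replaces them by
$$\lambda_{\alpha\beta}+z_\alpha e_\beta,\qquad c_{\alpha\beta}+\pi_\alpha e_\beta^2,$$
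where $z\sim\mathcal N(0,\mathrm{Id}-YY^\top)$ and $\pi_\alpha=1-|Y_\alpha|^2\ge1/2$. Hence $\Gamma_j-\Gamma_{j-1}=\sum_\alpha h_\alpha(z_\alpha)$, where
$$h_\alpha(y)=\frac16\sum_\beta\kappa_{\alpha\beta}\Big[3(\lambda_{\alpha\beta}^2-c_{\alpha\beta})e_\beta y+3\lambda_{\alpha\beta}e_\beta^2(y^2-\pi_\alpha)+e_\beta^3(y^3-3\pi_\alpha y)\Big].$$
Each $h_\alpha(z_\alpha)$ has mean zero. By (2) and (3), $|h_\alpha(y)|\le K^Cn^{-1/2}(1+|y|^3)$.

The vector $z$ is the increment of $\lambda$ applied to $e$. So on $G_j$ we have $\|z\|_\infty\le2K^{C_0}$ by (3). On that event we may replace $h_\alpha$ by
$$\bar h_\alpha(y)=h_\alpha(y)\mathbb 1\{|y|\le K^{C_0+1}\}.$$
These functions are bounded by $K^Cn^{-1/2}$, and Gaussian tails give $|\mathbb E\bar h_\alpha(z_\alpha)|\le1/n$. Lemma A.3 now yields
$$\mathbb E_{\mathbb Q}[\mathbb 1_{G_j}e^{2\Gamma_j}]\le\exp(K^C)\,\mathbb E_{\mathbb Q}[\mathbb 1_{G_{j-1}}e^{2\Gamma_{j-1}}].$$
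Iterate over $j\le k$. ∎

### B.5 Proof of Proposition B.1

Replace $B$ by $B\cap\mathcal G_k$. It suffices to bound $\mathbb P(\omega_k\in B,\ \mathcal A(\omega_k))$.

Add independent $\mathcal N(0,\epsilon^2)$ noise to the entries in $M$. Let $\omega^\epsilon$ be the value of $\omega_k$ computed from these perturbed entries. Given the marks and the entries outside $M$, the vector $(\xi_i)_{i\in M}$ has a Lebesgue density. So its perturbation converges to it in total variation as $\epsilon\to0$, with $n$ fixed. For each $\omega$, the event $\mathcal A(\omega)$ depends only on the marks and the entries outside $M$. Hence
$$\mathbb P\big(\omega_k\in B,\ \mathcal A(\omega_k)\big)=\lim_{\epsilon\to0}\mathbb P\big(\omega^\epsilon\in B,\ \mathcal A(\omega^\epsilon)\big).\tag{13}$$

Let $O_M$ consist of the columns of $O(\omega)$ indexed by $M$. On $\mathcal A(\omega)$ it has rank $d$, by (5). Let $g$ be the density of $\mathcal N(0,\epsilon^2O_MO_M^\top)$.

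Condition on $u^0$, $\xi$ and the marks, so that only the Gaussian noise is random. Each block of $O$ is determined by the preceding blocks of $t$. The successive conditional densities of $t_1,\dots,t_k$ are therefore those for the fixed matrix $O(\omega)$. Wherever $O_M$ has full rank, they exist and their product is $g(t-O\xi)$. By Tonelli's theorem,
$$\mathbb P\big(\omega^\epsilon\in B,\ \mathcal A(\omega^\epsilon)\big)=\mathbb E_{u^0}\int\mathbb 1_B(\omega)\,\mathbb E\big[\mathbb 1_{\mathcal A(\omega)}\,g(t-O\xi)\big]\,dt,\tag{14}$$
where $\omega=(u^0,t)$ is frozen in the inner expectation.

Put $r=t-O\xi$, so that $\langle\lambda,\xi\rangle+\langle t,r\rangle=|t|^2$. On $\mathcal A(\omega)$ we have $\sum_{i\in H}|\lambda_i\xi_i|\le K^C$. It follows that
$$1\le\exp(-|t|^2+K^C)\,e^{\langle t,r\rangle}\prod_i\chi_i.$$
Insert this into the inner expectation, pass to $\tilde{\mathbb P}$, and condition on $\mathcal F$. The function $g$ is $\mathcal F$-measurable, and $\int g(r)e^{\langle t,r\rangle}dr\le e^{\epsilon^2|t|^2/2}$. By Lemma B.2, the inner expectation is at most
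$$e^{-|t|^2+K^C}\Big(\prod_i\mathbb E\chi_i\Big)S(\omega)\,\tilde{\mathbb P}(F(\omega))\,e^{\epsilon^2|t|^2/2}\le\sqrt\rho\;\frac{e^{-|t|^2/2}}{(2\pi)^{d/2}}\;e^{\Gamma(\omega)+K^C+\epsilon^2|t|^2/2}.$$
For fixed $n$, $|t|$ is bounded on $\mathcal G_k$. So (13) and (14) give
$$\mathbb P\big(\omega_k\in B,\ \mathcal A(\omega_k)\big)\le\exp(K^C)\sqrt\rho\;\mathbb E_{\mathbb Q}[\mathbb 1_Be^\Gamma].$$
Cauchy–Schwarz and Lemma B.3 finish the proof. ∎

### B.6 Inductive Step

**Lemma B.4.** For $0\le k<m$,
$$\mathbb P(\Omega_k,\ \text{step }k+1\text{ regular},\ \Omega_{k+1}^c)\le\exp(-K_k).$$

*Proof.* Write $K=K_k$, $K'=K_{k+1}$ and $p'=p_{k+1}$. Fix $\omega\in\mathcal G_k$ for which step $k+1$ is regular. For other $\omega$, the events below are taken to be empty. The point $\omega$ determines $x^{k+1}$ and the matrices $X,Y$ of $E_{k+1}$, which satisfy (2) at scale $K$.

For a line $D$, let $F_D(\omega)$ be the union of the following failures.

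1. $D$ is row $\alpha$ of some $W$, and for some $j$ the matrix $\sum_{\beta:(\alpha,\beta)\in M_{k+1,j}}X_\beta X_\beta^\top$ has an eigenvalue below $p'/2$. If $D$ is a column, use the rows of $Y$ instead.
2. $D$ is a row of $A_{k+1}$, and $\big|n^{-1/2}\sum_{i\in D\setminus(M_k\cup H_k)}\xi_ix_i\big|>K'/2$. Here $x_i$ is the coordinate of $x^{k+1}$ that multiplies $\xi_i$.

By Fact A.2(a), the first failure has probability at most $Jm\exp(-K'/K^C)$. The sum in the second has independent terms bounded by $K^C$, and its variance is at most $K^C$. Its mean is at most $K^C$ in absolute value, because
$$\big|\mathbb E\,\xi_i\mathbb 1\{i\notin M_k\cup H_k\}\big|\le1/\tau_k+O(JK/n).$$
With Bernstein's inequality, we obtain $\mathbb P(F_D(\omega))\le\exp(-K'/K^C)$.

Apply Proposition B.1 to each of the $2|\mathcal W|n$ lines. The probability that $\Omega_k$ and some $F_D(\omega_k)$ both occur is at most $\exp(K^C-K'/K^C)\le e^{-K}$, by the choice of $R$.

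Now suppose that $\Omega_k$ holds, step $k+1$ is regular, and no $F_D(\omega_k)$ occurs. On $\Omega_*$, the entries in $M_k\cup H_k$ contribute at most $K^C$ to any coordinate of $A_{k+1}x^{k+1}$. Hence $\|T_{k+1}\|_\infty\le K'$.

It remains to check (5), which we do one matrix at a time. Write $s=\Phi X^\top+Y\Psi^\top$ with $X^\top\Psi=0$. The two summands are orthogonal, and $|s|^2=|\Phi|^2+|\Psi|^2$. Let $\mathsf M$ be the indicator matrix of $M_{k+1,j}$. Since the first failure does not occur,
$$\sum_{\alpha,\beta}\mathsf M_{\alpha\beta}s_{\alpha\beta}^2\ge\frac{p'}2|s|^2+2\sum_{r,l}(\Phi^r\odot Y^l)^\top\mathsf M\,(X^r\odot\Psi^l).$$
Here superscripts denote columns and $\odot$ is the coordinatewise product. If $\mathsf M$ is replaced by $p'\mathbf 1\mathbf 1^\top$, the last sum vanishes by orthogonality. By (2) and the definition of $\Omega_*$, the cross term is thus at most
$$(K')^{2/3}K^Cn^{-1}|s|^2\le p'|s|^2/4$$
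in absolute value. This proves (5), so $\Omega_{k+1}$ holds. ∎

*Proof of Theorem 5.2.* Suppose $T_m\in B$ and $\|\xi\|_\infty\le\sqrt nK_0$. Then one of the following occurs.

1. $\Omega_0$ fails. By (6) and Gaussian tails for $u^0$, this case has probability at most $2\exp(-K_0^{1/4})$.
2. For some $k$, the event of Lemma B.4 occurs.
3. For some $k$, $\Omega_k$ holds and step $k+1$ is irregular.
4. $\Omega_m$ holds and $T_m\in B$.

In cases 3 and 4, $\omega_k$ (with $k=m$ in case 4) lies in a set of $\mathbb Q$-probability at most $\exp(-n^a)$. Apply Proposition B.1 with $F$ the whole space. Each of these events has probability at most $\exp(K_m^C-n^a/2)$.

The total is at most $\exp(-K_0^{1/5})$ for large $n$. Take $\delta=\gamma/5$. ∎

## C Proof of the Master Theorem

### C.1 A Normal Form

Write the initial vectors as coordinatewise affine functions of a standard Gaussian array $u^0\in\mathbb R^{n\times m_0}$. Let $U=(U^0,U^1,\dots,U^m)$ be standard Gaussian in $\mathbb R^{m_0+m}$.

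A *normal form* consists of symbols $A_1,\dots,A_m$ and polynomially bounded functions $f_k$ of $U^{<k}$. For each symbol $A$, the family $\{f_k:A_k=A\}$ must be orthonormal in $L^2(U)$. The normal form defines vectors
$$x^k=f_k(u^{<k}),\qquad u^k=A_kx^k-\sum_{l<k:\,A_l=A_k^\top}b_{kl}x^l,\qquad b_{kl}=\mathbb E[U^lf_k].\tag{15}$$
By induction, $u^{\le k}$ is a polynomially bounded coordinatewise function of $T_k$. So (15) is a query scheme. Write $u_\alpha=(u^0_\alpha,\dots,u^m_\alpha)$ for its slices.

**Lemma C.1.** Every program admits a normal form, polynomially bounded functions $F_h$ indexed by its vectors, and a Lebesgue null set $\mathcal N$, with the following properties.

1. The families $(Z^h)_h$ and $(F_h(U))_h$ have the same law.
2. If no slice $u_\alpha$ lies in $\mathcal N$, then $h_\alpha=F_h(u_\alpha)$ for all $h$ and $\alpha$.

*Proof.* We proceed line by line. Initial vectors and Nonlin lines are immediate.

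Consider $g=Ah$. If $F_h$ is not in the $L^2$ span of the existing $f_k$ with $A_k=A$, append a step with symbol $A$. Its function is the normalized Gram–Schmidt residual of $F_h$. In either case we now have
$$F_h=\sum_{k:A_k=A}w_kf_k$$
outside a null set, which we add to $\mathcal N$. Define
$$F_g=\sum_{k:A_k=A}w_kU^k+\sum_{l:A_l=A^\top}\beta_lf_l,\qquad\beta_l=\mathbb E[U^lF_h].$$
Since $\mathbb E[U^lf_k]=0$ for $l\ge k$, property 2 follows from (15).

The first sum has the covariances required by ZHat. For the second, write the earlier arguments of $A^\top$ as $F_{y^i}=\sum_lS_{il}f_l$ in $L^2$. By construction, $S$ has full column rank. In ZDot we have $\Lambda=SS^\top$ and $b=S\beta$. The coefficient vector of $\dot Z^g$ in the $f_l$ is thus $S^\top(SS^\top)^+S\beta=\beta$. This proves property 1. ∎

### C.2 Gaussian Tail Bounds

Call a sequence of events *very likely* if, for some $a>0$, their $\mathbb Q$-probabilities are at least $1-\exp(-n^a)$ for large $n$. Write $V\prec r_n$ if $\{|V|\le n^\varepsilon r_n\}$ is very likely for every $\varepsilon>0$.

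**Proposition C.2.** For a normal form and $0\le k\le m$:

1. $\|u^{\le k}\|_\infty\prec1$.
2. For every polynomially bounded $\psi$, we have $\frac1n\sum_\alpha\psi(u_\alpha^{\le k})-\mathbb E\psi(U^{\le k})\prec n^{-1/2}$.
3. For every Lebesgue null set, it is very likely that no slice $u_\alpha^{\le k}$ lies in it.

*Proof.* For $k=0$, use Gaussian tails, truncation and Hoeffding's inequality. Assume the claims for $k-1$, and write $A=A_k$ and $x=x^k$.

In this proof, the columns of $X$ and $Y$ are the earlier queries to $A$ and to $A^\top$, without normalization. By claim 2 and orthonormality, all entries of
$$X^\top X/n-\mathrm{Id},\qquad Y^\top Y/n-\mathrm{Id},\qquad X^\top x/n,\qquad|x|^2/n-1$$
are $\prec n^{-1/2}$. We work on the very likely event that both Gram matrices are invertible.

Write $x=Xw+x^\perp$ with $X^\top x^\perp=0$, and put $\sigma^2=|x^\perp|^2/n$. Then $|w|\prec n^{-1/2}$ and $\sigma^2-1\prec n^{-1/2}$. With $\Pi=\mathrm{Id}-Y(Y^\top Y)^{-1}Y^\top$,
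$$Ax=AXw+Y(Y^\top Y)^{-1}(A^\top Y)^\top x^\perp+\Pi Ax^\perp.$$
The first two terms are determined by the past. By Gaussian conditioning, as in (4), the last term is $\sigma z$ with $z\sim\mathcal N(0,\Pi)$ given the past.

By claim 1, $\|AXw\|_\infty\prec n^{-1/2}$. By (15), a column $A^\top x^l$ of $A^\top Y$ equals $u^l$ plus a combination of columns of $X$. Hence
$$\frac1n\langle A^\top x^l,x^\perp\rangle-b_{kl}=\frac1n\langle u^l,x-Xw\rangle-b_{kl}\prec n^{-1/2}.$$
Subtracting the correction in (15), we obtain
$$u^k=r+\sigma z,\qquad\|r\|_\infty\prec n^{-1/2},\qquad\max_\alpha(1-\Pi_{\alpha\alpha})\prec n^{-1},\tag{16}$$
where $r$ is determined by the past. Claim 1 follows from Gaussian tails.

For claim 2, fix $\varepsilon>0$ and set $\bar\psi=\psi\,\mathbb 1\{\|\cdot\|_\infty\le n^\varepsilon\}$. Then $|\bar\psi|\le b:=n^{C_\psi\varepsilon}$ for a constant $C_\psi$. It is very likely that $\bar\psi=\psi$ on all slices. By Lemma A.3, the average of $\bar\psi$ is very likely within $bn^{-1/2+\varepsilon}$ of its conditional mean given the past.

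By (16), the conditional law of $u^k_\alpha$ is at total variation distance $\prec n^{-1/2}$ from $\mathcal N(0,1)$, uniformly in $\alpha$. So the conditional mean is very likely within $O(bn^{-1/2+\varepsilon})$ of
$$\frac1n\sum_\alpha\Psi(u_\alpha^{<k}),\qquad\Psi(y)=\mathbb E\psi(y,U^k).$$
Here removing the truncation costs less than any power of $n$, by Gaussian tails. The function $\Psi$ is polynomially bounded, so the induction hypothesis applies to it. Since $\varepsilon$ is arbitrary, claim 2 follows.

For claim 3, let $\mathcal N$ be a null set. By Fubini's theorem, the points $y$ whose section $\{s:(y,s)\in\mathcal N\}$ is not null form a null set. By induction, it is very likely that all slices $u_\alpha^{<k}$ avoid this set. It is also very likely that $\sigma^2\Pi_{\alpha\alpha}>0$ for all $\alpha$. Given such a past, each $u_\alpha^k$ has a density, so every slice avoids $\mathcal N$ with conditional probability one. ∎

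### C.3 Proof of Theorem 2.3

Take the normal form of Lemma C.1, and put $\Psi=\psi(F_{h^1},\dots,F_{h^k})$. Let $B$ be the set of transcripts for which some step is irregular, or some slice lies in $\mathcal N$, or
$$\Big|\frac1n\sum_\alpha\Psi(u_\alpha)-\mathbb E\Psi(U)\Big|>n^{-1/2+\varepsilon}.$$
Proposition C.2, applied also to the products $f_jf_l$, gives $\mathbb Q(T_m\in B)\le\exp(-n^a)$ for some $a>0$. Outside $B$, Lemma C.1 gives $|\Delta_n|\le n^{-1/2+\varepsilon}$. Theorem 5.2 now proves (1).

If the entries have uniformly bounded $q$th moments, then
$$\mathbb P(\|\xi\|_\infty>n^{1/2+\delta})=O\big(n^{2-q(1/2+\delta)}\big).\tag{17}$$
This tends to zero for $q$ close to $4$. Since $\varepsilon$ is arbitrary, part 1 follows.

For $q$ close to $6$, (17) is summable, and the Borel–Cantelli lemma gives the first statement of part 2. For corners of an infinite array, take $q$ close to $4$. The probability that the corner of size $2^{j+1}$ has an entry above $2^{j(1/2+\delta)}$ is then summable in $j$. So $\|\xi\|_\infty\le n^{1/2+\delta}$ eventually, almost surely, and (1) gives the second statement.

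Finally, suppose all moments are bounded. By (1) and (17), $\mathbb P(|\Delta_n|>n^{-1/2+\varepsilon})$ decays faster than every power of $n$. Induction on the lines of the program gives the crude bound
$$|\Delta_n|\le(n+\|\xi\|_\infty+\|u^0\|_\infty)^{C'}$$
for a constant $C'$. Thus $\|\Delta_n\|_{L^{2p}}$ grows at most polynomially. By Cauchy–Schwarz, $\|\Delta_n\|_{L^p}\le2n^{-1/2+\varepsilon}$ for large $n$.

Jensen's inequality gives the same bound for $\mathbb E[\Delta_n\mid\mathcal B_n]$. Taking $\varepsilon$ small and $p$ large, Markov's inequality and the Borel–Cantelli lemma give almost sure convergence. This proves part 3. ∎
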